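\documentclass[fleqn,10pt,oneside]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\li}{L^\infty}
\newcommand{\Opt}{\mathcal{E}_N}
\renewcommand{\hat}{\widehat}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}[t]{5.7in}
In this paper, we prove that the rounding errors of Gaussian elimination can
regularize a Vandermonde system whose condition number is far larger than
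$1/u$, where $u=2^{-t}$ is the unit roundoff. The arithmetic is ordinary
round-to-nearest with fused multiply-add, and no statistical model of its
errors is assumed. The only randomness is a small displacement of
well-conditioned interpolation points in $[-1,1]$ and a bounded diagonal
scaling, neither of which removes the ill-conditioning. For degrees
$t/2\le N\le t^2/\log^7t$, with probability tending to one as $t\to\infty$,
the computed monomial expansion minimizes, up to a polynomial factor in $N$,
the approximation error plus $u$ times the norm of the coefficients. This
extends the a priori theory of monomial interpolation to nearly the square of
the previous degree threshold. If partial pivoting is followed by complete
pivoting after about $t/\log^2t$ steps, no growth assumption is needed. With
partial pivoting throughout, the result holds unless the inverse of the
computed lower triangular factor is superpolynomially large.
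\end{minipage}

\vspace{0.4in}
\textbf{On the regularizing effect of rounding errors\\ in polynomial
interpolation in the monomial basis}

\vspace{0.15in}
\end{center}

\tableofcontents

\section{Introduction}

The simplest way to interpolate a function $F:[-1,1]\to\R$ at points
$x_0,\dots,x_N$ is to form the Vandermonde matrix
$V=(x_i^j)_{i,j=0}^N$ and to solve for the monomial coefficients by Gaussian
elimination. Although the condition number $\kappa(V)$ is exponentially large
in $N$, the method works well. Shen and Serkh \cite{ss} explained why. Let
$P_N$ be the exact interpolant, with coefficient vector $a$, and let $\hat P_N$
be the computed one. For points with a small Lebesgue constant and any
backward stable solver, they show that
\begin{align}
\norm{F-\hat P_N}_{\li}\lesssim\norm{F-P_N}_{\li}+u\norm{a}_2,
\qquad\text{provided that }\kappa(V)\lesssim 1/u.\label{for:ss}
\end{align}
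Here $u=2^{-t}$ is the unit roundoff, the norm is over $[-1,1]$, and
$\lesssim$ hides a polynomial factor in $N$. The proviso restricts the degree
to about $0.79\,t$.

What happens past this threshold? Experiments in \cite[Section 3.1]{ss} show
that, with LU factorization, the error fluctuates but does not blow up.
Backward stability cannot account for this. Past the threshold, $V$ lies
within rounding distance of a singular matrix, so a bound on the size of the
backward error gives no bound on the computed coefficients. The known remedy
is to regularize explicitly, for example by truncating the singular value
decomposition \cite{frame,mhz}. The resulting error is governed by
\begin{align}
\Opt(F):=\min_{c\in\R^{N+1}}\Bigl(\Bigl\lVert F-\sum_{j=0}^Nc_jx^j
\Bigr\rVert_{\li}+u\norm{c}_2\Bigr).\label{for:opt}
\end{align}
This is the natural benchmark, since rounding or evaluating an expansion
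with coefficients $c$ can already cause an error of order $u\norm{c}_2$.

A familiar heuristic says that explicit regularization is unnecessary,
because rounding errors act like noise, and noise lifts small singular values
to the level $u$. But rounding errors are deterministic, each of them depends
on the earlier ones, and there are far more of them than there are bits in
the interpolation points. Can the heuristic be proved?

We prove it in the following setting. We take points with a polynomially
bounded Lebesgue constant, the first of which is $1$, and displace them at
random by a polynomially small amount. We multiply the rows and columns of $V$
by random factors between $1$ and $2$, which changes $\kappa(V)$ by a factor
of at most $4$. We then run Gaussian elimination in round-to-nearest
arithmetic, with fused multiply-add updates and no extra precision.
Theorem~\ref{thm:main} states that, for $t/2\le N\le t^2/\log^7t$, with
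probability $1-O(t^{-1/2}\log^2t)$, the computed factors and coefficients
satisfy
\begin{align}
\norm{(\hat L\hat U)^{-1}}_2\lesssim 1/u,\qquad
\norm{F-\hat P_N}_{\li}+u\norm{\hat a}_2\lesssim\Opt(F)
\quad\text{for all bounded }F.\label{for:intro}
\end{align}
In particular, the inequality in \eqref{for:ss} holds without its proviso.
For partial pivoting, we need $\norm{\hat L^{-1}}_\infty$ to stay below an
explicit superpolynomial bound. This is a weak form of the usual condition
for that method to be stable \cite[Lecture 22]{tb}. If one switches to complete
pivoting after $\lfloor t/\log^2t\rfloor$ steps, no such condition is needed.
The theorem is asymptotic in $t$, and we make no numerical claim for $t=53$.

The proof has three parts. First, after $o(t/\log t)$ steps, the Schur
complement is so small that all later rounding errors are negligible. During
these steps, every update is a product of a number determined by its row and a
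number determined by its column. Second, a bilinear exponential sum shows that
the accumulated errors in any one row, or any one column, have the low-order
moments of independent random variables. Third, this limited independence,
being available for both rows and columns, is enough to bound the inverse.

Section~\ref{sec:main} carries out the proof. Section~\ref{sec:app} shows that
exceeding the threshold can gain almost all of the available digits, and that
the theorem fails if the stored system is solved exactly.
Section~\ref{sec:dis} reviews related work and the limits of the result.

\section{Interpolation in the monomial basis beyond the threshold}
\label{sec:main}

In this section, we first specify the algorithm and prove the deterministic
estimates that we need. We then analyze the rounding errors in
Lemmas~\ref{lem:entry} and~\ref{lem:ball}, deduce in Theorem~\ref{thm:B} that
they regularize the matrix, and finish with Theorem~\ref{thm:main}.

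\subsection{The algorithm}\label{sec:alg}

We use binary floating-point numbers with $t$-bit significands and unbounded
exponents. The map $\fl$ rounds to the nearest such number, with any fixed
rule for ties, and $u=2^{-t}$. Throughout, $\gamma>0$ is fixed, $n:=N+1$, and
\begin{align}
t/2\le N\le t^2/\log^7t.\label{for:range}
\end{align}
Let $x_0^*=1,x_1^*,\dots,x_N^*$ be distinct points of $[-1,1]$ with Lebesgue
constant at most $N^\gamma$, for example the Chebyshev points $\cos(i\pi/N)$.
All of the following random choices are independent.
\begin{enumerate}
\item Choose $x_i$ uniformly among the multiples of $u$ in $[-1,1]$ that lie
within $N^{-\gamma-3}$ of $x_i^*$. Set $r_0=2$, and choose
$r_1,\dots,r_N,s_0,\dots,s_N$ uniformly among the floating-point numbers in
$[1,2)$.
\item Let $A:=\diag(r)V\diag(s)$. Store the correctly rounded values
$\hat S^{(0)}_{ij}=\fl(A_{ij})$ and $b_i=\fl(r_iF(x_i))$.
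\item For $k=0,\dots,N-1$, move the pivot to position $(k,k)$ and compute
\[
\hat L_{ik}=\fl\bigl(\hat S^{(k)}_{ik}/\hat S^{(k)}_{kk}\bigr),\qquad
\hat S^{(k+1)}_{ij}=\fl\bigl(\hat S^{(k)}_{ij}-\hat L_{ik}\hat S^{(k)}_{kj}\bigr)
\qquad(i,j>k).
\]
If the pivot column is zero, set its multipliers to zero. The rows of $\hat U$
are the pivot rows.
\item Compute $\hat y$ by forward and back substitution. Return
$\hat a_j=\fl(s_j\hat y_j)$ and $\hat P_N(x)=\sum_j\hat a_jx^j$.
\end{enumerate}
Define
\[
m:=\lfloor t/\log^2t\rfloor,\qquad \eps:=\exp(-\log^{3/2}t).
\]
We consider two pivoting rules. Rule (P) is partial pivoting throughout.
Rule (C) is partial pivoting for the first $m$ steps and complete pivoting
afterwards. We call the first $m$ pivot rows and the columns $j<m$
\emph{early}, and the other rows and columns \emph{late}.

We assume that $t$ is sufficiently large in terms of $\gamma$. All constants
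and all $o(1)$ terms are uniform once $\gamma$ is fixed. We write $X\lesssim Y$
if $X\le t^{O(1)}Y$, which by \eqref{for:range} is the same as
$X\le N^{O(1)}Y$. We will use repeatedly that $\eps$ is smaller than every
power of $1/t$, while
\begin{align}
(t/\eps)^{O(m)}=u^{-o(1)}.\label{for:count}
\end{align}

Markov's inequality $\norm{p'}_{\li}\le N^2\norm{p}_{\li}$, applied to the
Lagrange polynomials, shows that the points $x_i^*$ are at least
$N^{-\gamma-2}$ apart. It also controls the effect of the displacement. Thus,
for $i\ne i'$ and $\deg p\le N$,
\begin{align}
\abs{x_i-x_{i'}}\ge\tfrac12N^{-\gamma-2},\qquad
\norm{p}_{\li}\le2N^\gamma\max_i\abs{p(x_i)}.\label{for:leb}
\end{align}
By \eqref{for:count} and \eqref{for:leb}, the Lagrange polynomials of any $m$
or fewer of the points have monomial coefficients of size at most $u^{-o(1)}$.

\subsection{Deterministic estimates}

The following lemma reduces the accuracy of the expansion to a bound on the
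inverse of the perturbed matrix. It is the standard argument of frame
approximation \cite{frame}.

\begin{lemma}\label{lem:red}
Suppose that $(A+\Delta)\hat y=b$, where $\norm{\Delta}_2\lesssim u$ and
$\norm{(A+\Delta)^{-1}}_2\lesssim1/u$. Then
$\norm{F-\hat P_N}_{\li}+u\norm{\hat a}_2\lesssim\Opt(F)$.
\end{lemma}
\begin{proof}
Let $c$ attain the minimum in \eqref{for:opt}, and put $y_j=c_j/s_j$. Since
$u\norm{F}_{\li}\lesssim\Opt(F)$, the vector
$(A+\Delta)(\hat y-y)=b-Ay-\Delta y$ has norm $\lesssim\Opt(F)$. Hence
$u\norm{\hat y-y}_2\lesssim\Opt(F)$, and therefore
$\norm{A(\hat y-y)}_2\lesssim\Opt(F)$. The first estimate bounds
$u\norm{\hat a}_2$ and the effect of the rounding in
$\hat a_j=\fl(s_j\hat y_j)$. The second, together with \eqref{for:leb}, bounds
the uniform norm of $\sum_j(s_j\hat y_j-c_j)x^j$.
\end{proof}

Next, we show that a polynomial which nearly vanishes at the interpolation
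points has negligible early coefficients.

\begin{lemma}\label{lem:low}
If $\norm{c}_2=1$ and $\norm{Vc}_\infty\le u^{2/3}$, then
$\abs{c_j}\le u^{1/5}$ for all $j<m$.
\end{lemma}
\begin{proof}
By \eqref{for:leb}, $\norm{\sum_jc_jx^j}_{\li}\le u^{1/2}$. Let
$d=\lceil t/6\rceil$ and $q(x)=\sum_{j<d}c_j(x/8)^j$. Then
$\norm{q}_{\li}\le u^{1/2}+2\cdot8^{-d}\le3u^{1/2}$. The coefficient vector of
a polynomial $q$ of degree at most $d$ has $2$-norm at most
$(1+\sqrt2)^d\norm{q}_{\li}$ \cite[Lemma 2.3]{ss}. For $j<m$, this gives
$\abs{c_j}\le8^m3^{d+1}u^{1/2}\le u^{0.23-o(1)}$.
\end{proof}

Partial pivoting selects the points in an approximate Leja order. The
following lemma and its proof adapt an argument of Andrievskii and Nazarov
\cite{an}. Given distinct points $z_0,\dots,z_{m-1}$ among the $x_i$, we write
$\omega_k(x)=\prod_{l<k}(x-z_l)$, and we denote by $\ell_{l,k}$ the Lagrange
polynomial of $z_l$ for the points $z_0,\dots,z_{k-1}$.

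\begin{lemma}\label{lem:leja}
Suppose that $\abs{\omega_k(x_i)}\le3\abs{\omega_k(z_k)}$ for all $i$ and all
$k<m$. Then $\abs{\ell_{l,k}(x_i)}\lesssim1$ for all $i$ and all $l<k\le m$.
\end{lemma}
\begin{proof}
Translate the points so that $z_l=0$, and put $W_k=\abs{\ell_{l,k}}$. At the
interpolation points, $W_{l+1}\le3$. For $l<k<m$, $z=z_k$, and an
interpolation point $x\ne0$, the hypothesis reads
$\abs{x}W_k(x)\le3\abs{z}W_k(z)$. Thus,
\begin{align}
W_{k+1}(x)=W_k(x)\abs{1-x/z},\qquad
W_{k+1}(x)\le3W_k(z)\abs{1-z/x}.\label{for:two}
\end{align}
For interpolation points $-b<0<a$, define
$M_k(a,b)=W_k(a)^{b/(a+b)}W_k(-b)^{a/(a+b)}$. Also define
$M_k(a,\infty)=W_k(a)$ and $M_k(\infty,b)=W_k(-b)$. Suppose that $z>0$; the
other case is symmetric.

If $z\ge4a/5$, the identity in \eqref{for:two} gives
\[
M_{k+1}(a,b)\le\bigl(\abs{1-a/z}e^{a/z}\bigr)^{b/(a+b)}M_k(a,b)\le M_k(a,b),
\]
since $\abs{1-v}e^v\le1$ on $[0,5/4]$. If $z<4a/5$, we bound $W_{k+1}(a)$ by
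$3W_k(z)$. For $W_{k+1}(-b)$, we use the identity in \eqref{for:two} with
exponent $z/(z+b)$, and the inequality with the remaining exponent, which lies
in $[0,b/(z+b)]$. The result is
\[
M_{k+1}(a,b)\le3\Bigl(1+\frac bz\Bigr)^{\frac z{z+b}}
\Bigl(1+\frac zb\Bigr)^{\frac b{z+b}}M_k(z,b)\le6M_k(z,b).
\]
Both conclusions remain valid when an argument is infinite. We now iterate
down to $k=l+1$. Each use of the second case shrinks one argument by a factor
of at least $5/4$, so by \eqref{for:leb} it occurs $O(\log t)$ times. Hence
$W_k\le3\cdot6^{O(\log t)}$ at the interpolation points.
\end{proof}

From now on, $i_k$ is the original index of the $k$th pivot row, and
$z_k=x_{i_k}$. The exact Schur complement of $V$ after $k$ steps has entries
\[
T^{(k)}_{ij}:=x_i^j-\sum_{l<k}z_l^j\,\ell_{l,k}(x_i),\qquad j\ge k.
\]
By Newton's interpolation formula, with brackets denoting a divided
difference,
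\begin{align}
T^{(k)}_{ik}=\omega_k(x_i),\qquad
T^{(k)}_{ij}-T^{(k+1)}_{ij}=\omega_k(x_i)\,[z_0,\dots,z_k]x^j
=\frac{\omega_k(x_i)}{\omega_k(z_k)}\,T^{(k)}_{i_kj}.\label{for:newton}
\end{align}
Suppressing the row permutation, we define $B$ and $E$ by
\begin{align}
B=A+E:=\begin{pmatrix}\hat L_{11}&0\\ \hat L_{21}&I\end{pmatrix}
\begin{pmatrix}\hat U_{11}&\hat U_{12}\\0&\hat S^{(m)}\end{pmatrix},
\label{for:B}
\end{align}
where the leading blocks are $m\times m$. Thus $E$ collects the errors made in
storing the matrix and in the first $m$ steps.

\begin{lemma}\label{lem:first}
The first $m$ pivots are nonzero. For $k\le m$ in the first formula, and for
$k<m$ in the second,
\begin{align}
\hat S^{(k)}_{ij}=r_is_jT^{(k)}_{ij}+O(u^{1-o(1)}),\qquad
\hat L_{ik}=\frac{r_i\,\omega_k(x_i)}{r_{i_k}\omega_k(z_k)}+O(u^{1-o(1)}).
\label{for:fwd}
\end{align}
The hypothesis of Lemma~\ref{lem:leja} holds, and
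\[
\abs{T^{(k)}_{ij}}\lesssim1,\qquad\norm{E}_2\lesssim u,\qquad
\norm{\hat L_{11}^{-1}}_2\lesssim1,\qquad
\abs{\hat S^{(m)}_{ij}}\lesssim e^{-m^2/(2N)}.
\]
\end{lemma}
\begin{proof}
The multipliers are at most $1$ in magnitude, so
$\abs{\hat S^{(k)}_{ij}}\le5\cdot3^k$. If the first $k$ pivots are nonzero,
then $\hat S^{(k)}$ is the exact Schur complement of a matrix within
$u^{1-o(1)}$ of $A$. The $k\times k$ pivot block of $A$ has an inverse of norm
at most $u^{-o(1)}$, by the remark after \eqref{for:leb}. This proves the first
formula in \eqref{for:fwd}. Since $\abs{\omega_k(x_i)}\ge u^{o(1)}$ for every
remaining row, the next pivot is nonzero, and the second formula follows. The
pivoting rule and $1\le r_i\le2$ then give the hypothesis of
Lemma~\ref{lem:leja}.

That lemma yields $\abs{T^{(k)}_{ij}}\lesssim1$. Each entry of $E$ is
therefore a sum of at most $m+2$ errors of size $\lesssim u$. The unit lower
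triangular matrix which $\hat L_{11}$ approximates in \eqref{for:fwd} has an
inverse whose entries below the diagonal are
$-(r_{i_k}/r_{i_l})\ell_{l,k}(z_k)$. Hence
$\norm{\hat L_{11}^{-1}}_2\lesssim1$.

Finally, $x^j$ is the expected value of the Chebyshev polynomial of degree
$\abs{D}$, where $D$ is a sum of $j$ independent random signs. Discarding the
terms with $\abs{D}\ge m$ gives an approximation of degree less than $m$ with
error at most $2e^{-m^2/(2N)}$, by Hoeffding's inequality (cf.\ \cite{nr}).
Interpolation at $z_0,\dots,z_{m-1}$ reproduces this approximation, so
$\abs{T^{(m)}_{ij}}\lesssim e^{-m^2/(2N)}$. Since $m^2/N=o(t)$, the same bound
holds for $\hat S^{(m)}_{ij}$.
\end{proof}

\subsection{In what sense are the rounding errors random?}

We split each scaling factor into its leading and trailing bits. With
$w=2^{-\lceil t/4\rceil}$, write
\[
r_i=\bar r_i+\xi_i,\qquad s_j=\bar s_j+\eta_j,
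\]
where $\bar r_i,\bar s_j$ are multiples of $w$ and $\xi_i,\eta_j\in[0,w)$. We
call $(x,\bar r,\bar s)$ the \emph{coarse data}. Apart from $\xi_0=0$, the
variables $\xi_i,\eta_j$ are uniform on $\{0,2u,\dots,w-2u\}$, and they are
independent of each other and of the coarse data. The following lemma rules
out ties and resonances.

\begin{lemma}\label{lem:gen}
With probability at least $1-u^{1/20}$, the coarse data have the following
properties.
\begin{enumerate}
\item[(i)] The indices $i_0,\dots,i_{m-1}$ do not depend on $\xi,\eta$, and
$i_0=0$.
\item[(ii)] If $i,j$ are late, $k\le m$, and $\abs{T^{(k)}_{ij}}\ge\eps$, then
$\bar r_i\bar s_j\abs{T^{(k)}_{ij}}$ is at least $u^{1/8}$ away from every
power of two.
\item[(iii)] If $i,j$ are late, and $\nu_0,\dots,\nu_m$ are integers of
magnitude at most $\eps^{-4}$ with $(\nu_1,\dots,\nu_m)\ne0$, then
$\abs{\sum_{k}\nu_kT^{(k)}_{ij}}\ge u^{1/8}$.
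\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{for:count}, there are $u^{-o(1)}$ choices of a list of at most $m$
pivot indices, of the other indices, and of the integers $\nu_k$. It is
enough to bound the probability of failure by $u^{1/16-o(1)}$ for each fixed
choice.

For (i), take a list of length $k<m$ and two further indices $i\ne i'$. One of
$\bar r_i,\bar r_{i'}$ is uniform on a grid of spacing $w$, and
$\abs{\omega_k}\ge u^{o(1)}$ at both points. So
$\bar r_i\abs{\omega_k(x_i)}$ and $\bar r_{i'}\abs{\omega_k(x_{i'})}$ differ by
at least $u^{1/8}$, except with probability $u^{1/8-o(1)}$. By
\eqref{for:fwd},
\[
\abs{\hat S^{(k)}_{ik}}/s_k=\bar r_i\abs{\omega_k(x_i)}+O(u^{1/4-o(1)}).
\]
Thus the pivot is the maximizer of $\bar r_i\abs{\omega_k(x_i)}$, which is
$i=0$ when $k=0$. Similarly, varying $\bar s_j$ shows that (ii) fails with
probability $O(u^{1/8}/\eps+w)$.

For (iii), take a list with $i_0=0$. Let $k+1$ be the largest index with
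$\nu_{k+1}\ne0$, and regard the sum as a function $g$ of $z_k$, with the other
points fixed. By \eqref{for:newton},
\[
g(z_k)=\text{const}-\nu_{k+1}\,\omega_k(x_i)\,[z_0,\dots,z_k]x^j.
\]
Since $j\ge m>k$, we can choose $q\in\{1,2\}$ so that $j-k-q$ is even and
nonnegative. The $q$th derivative of the divided difference is $q!$ times the
divided difference of order $d=k+q$ in which $z_k$ occurs $q+1$ times. By the
Hermite--Genocchi formula, the latter equals $\binom jd\,\Ex X^{j-d}$, where
$X$ is a convex combination of its $d+1$ arguments with weights uniform on the
simplex. With probability $N^{-d}$, the weight of the first argument
$z_0\ge1-N^{-3}$ is at least $1-1/N$, and then $X\ge1-3/N$. As $j-d$ is even,
$\Ex X^{j-d}\ge e^{-4}N^{-d}$.

It follows that $\abs{g^{(q)}}\ge u^{o(1)}$ on the interval from which $z_k$ is
drawn. The set where $\abs{g}<u^{1/8}$ therefore consists of at most two
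intervals, each of length at most $u^{1/16-o(1)}$. Its probability is at most
$u^{1/16-o(1)}$.
\end{proof}

Until the end of Section~\ref{sec:inv}, we fix coarse data as in
Lemma~\ref{lem:gen}, together with all early $\xi_i$ and $\eta_j$.
Probabilities refer to the late variables. The elimination then has a simple
structure. For late $i,j$ and $k<m$,
\begin{itemize}
\item $\hat L_{ik}$ and $E_{ik}$ are functions of $\xi_i$ alone;
\item $\hat U_{kj}$ and $E_{i_kj}$ are functions of $\eta_j$ alone;
\item $E_{ij}$ is a function of $(\xi_i,\eta_j)$.
\end{itemize}
The next lemma is the only place where we examine individual roundings. It
uses no information about the distribution of the errors in $\hat L_{ik}$ and
$\hat U_{kj}$.

\begin{lemma}\label{lem:entry}
For late $i,j$, there is a function $Y_{ij}$ of $\xi_i$, $\eta_j$, and an
independent auxiliary random vector, and there is a finite sum $Y^*_{ij}$ of
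independent centered uniform random variables, with the following properties.
\begin{enumerate}
\item[(a)] $\abs{Y_{ij}},\abs{Y_{ij}^*}\le\bar h$ for a constant
$\bar h\lesssim u$, and $\operatorname{Var}Y^*_{ij}\ge u^2/192$.
\item[(b)] $\Ex\abs{E_{ij}-Y_{ij}}\le\eps^{1/3}u$.
\item[(c)] For all Borel functions $\alpha,\beta,\varphi:\R\to[-1,1]$,
\[
\bigl\lvert\Ex\,\alpha(\xi_i)\beta(\eta_j)
\bigl(\varphi(Y_{ij})-\Ex\varphi(Y^*_{ij})\bigr)\bigr\rvert\le u^{1/6}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\xi,\eta,T_k$ for $\xi_i,\eta_j,T^{(k)}_{ij}$. For $0\le k\le m$, define
the unrounded partial sums and the accumulated errors by
\[
\pi_k=r_is_jx_i^j-\sum_{l<k}\hat L_{il}\hat U_{lj},\qquad
e_k=\hat S^{(k)}_{ij}-\pi_k,\qquad e_{-1}=0.
\]
Then
\begin{align}
e_k=\fl(\pi_k+e_{k-1})-\pi_k,\qquad E_{ij}=e_m.\label{for:chain}
\end{align}

\emph{Step 1: the partial sums are bilinear.} By \eqref{for:fwd},
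$\hat L_{il}=\lambda r_i+O(u^{1-o(1)})$ and
$\hat U_{lj}=\mu s_j+O(u^{1-o(1)})$, with constants
$\abs{\lambda},\abs{\mu}\lesssim1$. By \eqref{for:newton},
$\lambda\mu=T_l-T_{l+1}$. The product $\hat L_{il}\hat U_{lj}$ is the sum of a
function of $\xi$, a function of $\eta$, and
\[
(\hat L_{il}-\lambda\bar r_i)(\hat U_{lj}-\mu\bar s_j)
=\lambda\mu\,\xi\eta+O(u^{5/4-o(1)}).
\]
Summing over $l$, we obtain functions $f_k,g_k$ such that
\begin{align}
\pi_k=T_k\,\xi\eta+f_k(\xi)+g_k(\eta)+O(u^{5/4-o(1)}).\label{for:bil}
\end{align}

Let $K=\{k\le m:\abs{T_k}\ge\eps\}$. The argument of $\fl$ in
\eqref{for:chain} is $\bar r_i\bar s_jT_k+O(u^{1/4-o(1)})$. If $k\notin K$, it
follows that $\abs{e_k-e_{k-1}}\le5\eps u$. If $k\in K$,
Lemma~\ref{lem:gen}(ii) shows that the rounding is to the nearest multiple of
a power of two $h_k$, which does not depend on $\xi,\eta$ and satisfies
$u\abs{T_k}\le h_k\lesssim u$. Since $T_0-T_1=x_0^j\ge1/2$, some $h_k$ is at
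least $u/4$.

\emph{Step 2: the phases are equidistributed.} Let $H=\lceil\eps^{-2}\rceil$,
and let $Z_k$, $k\in K$, be independent variables on $[-1/2,1/2]$ with the
Fej\'er density $H^{-1}(\sin\pi Hz/\sin\pi z)^2$. Then
$\Pb(\abs{Z_k}>\eps)\le\eps$. Put
\[
\Theta_k=\bigl(T_k\,\xi\eta+f_k(\xi)+g_k(\eta)\bigr)/h_k+Z_k.
\]
We claim that, for every Borel function $\psi:(\R/\mathbb Z)^K\to[-1,1]$,
\begin{align}
\Bigl\lvert\Ex\,\alpha(\xi)\beta(\eta)\Bigl(\psi(\Theta)-\int\psi\Bigr)
\Bigr\rvert\le u^{1/6}.\label{for:equi}
\end{align}
Averaging over $Z$ turns $\psi-\int\psi$ into a trigonometric polynomial with
no constant term, with coefficients bounded by $1$, and with frequencies
$\abs{\nu_k}<H$. By \eqref{for:count}, it has $u^{-o(1)}$ terms. Fix a
frequency $\nu\ne0$, and let $\varkappa=\sum_k\nu_kT_k/h_k$. Then
$\varkappa\max_kh_k$ is an integer combination of the $T_k$ with coefficients
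at most $\eps^{-4}$. By Lemma~\ref{lem:gen}(iii), or by the definition of $K$
if only $\nu_0$ is nonzero,
\[
u^{-7/8+o(1)}\le\abs{\varkappa}\le u^{-1-o(1)}.
\]
Write $\xi=2ua$ and $\eta=2ub$ with integers $0\le a,b<M:=w/(2u)$, and put
$\theta=4u^2\varkappa$. Note that $M$ is of order $u^{-3/4}$ and that
$\abs{\theta}M\le1/2$. After absorbing the phases coming from $f_k$ and $g_k$,
the contribution of $\nu$ is bounded by the modulus of
$M^{-2}\sum_{a,b}\alpha_a\beta_be^{2\pi\mathrm i\theta ab}$, where
$\abs{\alpha_a},\abs{\beta_b}\le1$. By the Cauchy--Schwarz inequality, the
square of this modulus is at most
\[
\frac1{M^3}\sum_{b,b'}\Bigl\lvert\sum_ae^{2\pi\mathrm i\theta a(b-b')}
\Bigr\rvert\le\frac1M+\frac{1+\log M}{\abs{\theta}M^2}\le u^{3/8-o(1)}.
\]
Summing over $\nu$ gives $u^{3/16-o(1)}$, which proves \eqref{for:equi}.

\emph{Step 3: comparison with independent errors.} For $\delta\in\R$ and
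$\vartheta\in(\R/\mathbb Z)^K$, define $\Phi_\delta(\vartheta)$ by starting
from $e=0$ and performing the update
\[
e\leftarrow h_k\Bigl(\Bigl\lfloor\vartheta_k+\frac{e+\delta}{h_k}
+\frac12\Bigr\rfloor-\vartheta_k\Bigr)+\delta
\]
for $k\in K$ in increasing order. Each update is nondecreasing in $e$ and in
$\delta$. If $\vartheta$ is uniform, the increments are $2\delta+h_kU_k$, where
the $U_k$ are independent and uniform on $[-1/2,1/2]$. We define
$Y_{ij}=\Phi_0(\Theta)$ and $Y_{ij}^*=\sum_kh_kU_k$. Then (a) holds, and (c)
follows from \eqref{for:equi}.

To prove (b), take $\delta=\eps^{1/2}u$ and suppose that all
$\abs{Z_k}\le\eps$. By \eqref{for:bil}, $\abs{\pi_k-h_k\Theta_k}<\delta/2$ for
$k\in K$. The roundings with $k\notin K$ contribute less than $\delta/2$ in
total. By induction in \eqref{for:chain}, after each $k\in K$, the number
$e_k$ is at least $\delta/2$ below the running value of $\Phi_\delta(\Theta)$,
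and at least $\delta/2$ above that of $\Phi_{-\delta}(\Theta)$. The strict
inequalities make the rule for ties irrelevant. Hence both $E_{ij}$ and
$Y_{ij}$ lie in $[\Phi_{-\delta}(\Theta),\Phi_\delta(\Theta)]$. All of these
quantities are $\lesssim u$ in magnitude, and
$\int(\Phi_\delta-\Phi_{-\delta})=4\delta\abs{K}$. By \eqref{for:equi},
\[
\Ex\abs{E_{ij}-Y_{ij}}\lesssim\delta+u^{7/6}+\eps u,
\]
which implies (b).
\end{proof}

A whole row of $E$ is determined by the single variable $\xi_i$ once $\eta$ is
given, so its entries are not independent. Nevertheless, the following lemma
shows that the corresponding row of $B$ is unlikely to lie near a given
hyperplane. We write $v_{\rm late}$ for the late part of a vector $v$.

\begin{lemma}\label{lem:ball}
There is a number $p=O(t^{-1/2}\log^2t)$ such that, with probability at least
$1-1/t$, the vector $\eta$ has the following property. For every late $i$ and
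every $v\in\R^n$ with $\norm{v_{\rm late}}_2=1$ and
$\norm{v}_2\le\eps^{-1/8}$,
\[
\Pb_{\xi_i}\bigl(\abs{(Bv)_i}\le u/t\bigr)\le p.
\]
The same statement holds for $B^T$, with $\xi$ and $\eta$ interchanged.
\end{lemma}
\begin{proof}
We take the auxiliary vectors of Lemma~\ref{lem:entry} to be independent for
different entries, and likewise the $Y^*_{ij}$. Fix a late $i$. Partition the
values of $\xi_i$ into classes $C$ on which $\xi_i$ varies by at most $\eps w$
and each $E_{ik}$, $k<m$, varies by at most $\eps u$. By \eqref{for:count},
$u^{-o(1)}$ classes suffice, and they do not depend on the late $\eta_j$.

Let $\Pi$ be a monomial of degree at most $2m$ in the variables
$Y_{ij}/\bar h$, $j$ late. Let $\Pi^*$ be the same monomial in the
$Y^*_{ij}/\bar h$. Then
\begin{align}
\Ex_\eta\bigl\lvert\Ex[\mathbf 1_C\Pi\mid\eta]-\Pb(C)\,\Ex\Pi^*\bigr\rvert
\le2m\,u^{1/6}.\label{for:mom}
\end{align}
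To see this, replace the factors $(Y_{ij}/\bar h)^{d_j}$ by
$\Ex(Y^*_{ij}/\bar h)^{d_j}$ one at a time. When treating the index $j$, fix
the other $\eta_{j'}$ and average over their auxiliary vectors. The remaining
factors, including $\mathbf 1_C$, form a function $\alpha(\xi_i)$. The absolute
value is absorbed by a sign $\beta(\eta_j)$. Now apply
Lemma~\ref{lem:entry}(c).

There are $u^{-o(1)}$ triples $(i,C,\Pi)$. By \eqref{for:mom},
Lemma~\ref{lem:entry}(b), and a first-moment bound, with probability at least
$1-1/t$ the vector $\eta$ satisfies
\begin{align}
\bigl\lvert\Ex[\mathbf 1_C\Pi\mid\eta]-\Pb(C)\,\Ex\Pi^*\bigr\rvert\le u^{1/12},
\qquad
\Ex\Bigl[\,\sum_{j\text{ late}}\abs{E_{ij}-Y_{ij}}\Bigm|\eta\Bigr]
\le\eps^{1/4}u\label{for:good}
\end{align}
for all $i,C,\Pi$. These conditions do not involve $v$. Fix such an $\eta$, and
then fix $v$. For some constants $c,c'$,
\[
(Bv)_i=c\,\xi_i+c'+\sum_{k<m}v_kE_{ik}+\sum_{j\text{ late}}v_jE_{ij}.
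\]
If $\abs{c}w\ge\eps^{-1/2}u$, the event in question forces
$\abs{c\,\xi_i+c'}\lesssim\eps^{-1/8}u$, and so has probability
$\lesssim\eps^{3/8}$. Otherwise, the first three terms vary by at most $u/t$ in
total on each class. By \eqref{for:good}, the last term is within $u/t$ of
$X:=\sum_{j\text{ late}}v_jY_{ij}$, except with probability $t\eps^{1/4}$. It
remains to bound
\[
Q:=\sum_C\Pb\bigl(\xi_i\in C,\ \abs{X-y_C}\le3u/t\bigr)
\]
for arbitrary constants $y_C$.

Let $X^*=\sum_{j\text{ late}}v_jY^*_{ij}$, and let $\sigma^2\ge u^2/192$ be its
variance. Put $R=\sqrt m/(2\sigma)$, so that $3u/t\le1/R$. The function
$(2/R)\int_{-R}^R(1-\abs{\lambda}/R)e^{\mathrm i\lambda y}\,d\lambda$ is
nonnegative, and is at least $1$ for $\abs{y}\le1/R$. Therefore,
\begin{align}
Q\le\frac2R\int_{-R}^R\sum_C
\bigl\lvert\Ex\,\mathbf 1_Ce^{\mathrm i\lambda X}\bigr\rvert\,d\lambda.
\label{for:ess}
\end{align}
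Expand the exponential to order $2m-1$, with remainder at most
$(\lambda X)^{2m}/(2m)!$. As polynomials in the $Y_{ij}/\bar h$, the expansion
and the remainder bound have coefficients whose magnitudes sum to at most
$t^{O(m)}$. By \eqref{for:good},
\begin{align}
\sum_C\bigl\lvert\Ex\,\mathbf 1_Ce^{\mathrm i\lambda X}\bigr\rvert\le
\bigl\lvert\Ex e^{\mathrm i\lambda X^*}\bigr\rvert
+\frac{2\,\Ex(\lambda X^*)^{2m}}{(2m)!}+u^{1/12-o(1)}.\label{for:tay}
\end{align}
Now $X^*$ is a sum of independent centered uniform variables. Its even moments
are at most those of a Gaussian of variance $\sigma^2$, so the second term is
at most $2(m/8)^m/m!\le2(e/8)^m$. The inequality
$\abs{\sin y/y}\le(1+y^2/3)^{-1/2}$ bounds the first term by
$(1+\lambda^2\sigma^2)^{-1/2}$. Substituting \eqref{for:tay} into
\eqref{for:ess}, we obtain $Q=O(m^{-1/2}\log m)=O(t^{-1/2}\log^2t)$.

Every property used above is symmetric in rows and columns, so the proof
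applies to $B^T$ as well.
\end{proof}

\subsection{Why is limited independence enough?}\label{sec:inv}

The number $p$ is much larger than $1/n$, so a union bound over the rows is
not possible. The following lemma avoids it by playing rows and columns
against each other. It combines the sparse-dependence argument that goes back
to Koml\'os \cite{komlos} with the average-distance argument of Rudelson and
Vershynin \cite{rv}.

\begin{lemma}\label{lem:rm}
Let $\xi_1,\dots,\xi_d,\eta_1,\dots,\eta_d$ be independent random variables,
each taking finitely many values. Let $M$ be a real $d\times d$ matrix whose
$(i,j)$ entry is a function of $(\xi_i,\eta_j)$. Suppose that
$\norm{M}_2\le\rho\nu$ always, where $\rho\ge1$ and $\nu>0$, and let
$p\le1/16$. Call $\eta$ good if $\Pb_{\xi_i}(\abs{(Mv)_i}\le\nu)\le p$ for all
$i$ and all unit vectors $v$. Define good $\xi$ in the same way using $M^T$.
Then
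\[
\Pb\Bigl(\xi\text{ and }\eta\text{ are good, and }
\sigma_{\min}(M)\le\frac{\nu}{4\rho d}\Bigr)\le3p.
\]
\end{lemma}
\begin{proof}
The case $d=1$ is immediate. For $d\ge2$, put $q=\lfloor d/2\rfloor$. Let
$\mathcal S$ be the event that some $q\times d$ submatrix $M'$ has its $q$th
singular value at most $\nu/\sqrt d$.

On $\mathcal S$, there are $q-1$ columns of $M'$ whose span is within $\nu$ of
every column of $M'$. This is clear if $M'$ has rank less than $q$. Otherwise,
choose $q-1$ columns of maximal $(q-1)$-dimensional volume, and append any
other column to form a square matrix $G$. If $G$ is singular, the appended
column lies in their span. If not, maximality shows that, among the columns of
$G$, the appended one is closest to the span of the others. The reciprocals of
these distances are the norms of the rows of $G^{-1}$, so this distance is at
most $\sqrt q\,\sigma_{\min}(G)\le\nu$.

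Given a good $\xi$, the columns of $M$ are independent. Condition on $q-1$
columns of $M'$, and test the others against a unit vector orthogonal to them.
This gives
\[
\Pb(\mathcal S,\ \xi\text{ good})\le\binom dq\binom d{q-1}p^{d-q+1}
\le p\,(16p)^{d/2}\le p.
\]

Suppose now that $\mathcal S$ fails and that $\norm{y^TM}_2\le\nu/(4\rho d)$
for a unit vector $y$. Let $y'$ be obtained by setting the $q$ entries of $y$
of largest magnitude to zero. If $\norm{y'}_2\le1/(4\rho\sqrt d)$, then
$\norm{y^TM}_2\ge(3/4-1/4)\nu/\sqrt d$, which is a contradiction. Hence at
least $q+1>d/2$ entries of $y$ exceed $1/(4\rho d)$ in magnitude. Each of the
corresponding rows of $M$ lies within $\nu$ of the span of the other rows.
Given a good $\eta$, the rows are independent, and the expected number of such
rows is at most $pd$. This case therefore has probability at most $2p$.
\end{proof}

The norm of $B$ is far larger than $u$, so we apply Lemma~\ref{lem:rm} to a
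suitable Schur complement. We find it by the maximal-volume principle
\cite{gt}.

\begin{theorem}\label{thm:B}
With probability $1-O(t^{-1/2}\log^2t)$, the matrix $B$ in \eqref{for:B} is
invertible and $\norm{B^{-1}}_2\lesssim1/u$.
\end{theorem}
\begin{proof}
Let $G\lesssim1$ be the bound in Lemma~\ref{lem:leja}. Let $D$ be the diagonal
matrix with entries $nG+1$ in the early rows and $1$ in the late rows, and put
$W=DV$. Then
\[
B=\diag(r)\,D^{-1}(W+E')\diag(s),\qquad\norm{E'}_2\le\tau/(2n),
\]
for a constant $\tau$ with $u\le\tau\lesssim u$.

Among all square submatrices of $W$, of any order $k\ge0$, choose one that
maximizes $\abs{\det}/\tau^k$. Denote it by $W_0$. Let $I$ and $J$ be the sets
of rows and columns that it omits, and let $d=\abs{I}=\abs{J}$. These sets
depend only on the coarse data. We compare $W_0$ with the submatrices obtained
by deleting a row and a column, by exchanging a row or a column, and by adding
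a row and a column. By Cramer's rule,
\begin{itemize}
\item the entries of $W_0^{-1}$ are at most $1/\tau$ in magnitude;
\item those of $W_0^{-1}W_{I^cJ}$ and $W_{IJ^c}W_0^{-1}$ are at most $1$;
\item those of $W_{IJ}-W_{IJ^c}W_0^{-1}W_{I^cJ}$ are at most $\tau$.
\end{itemize}

We claim that all indices in $I$ and $J$ are late. If $j\in J$, these bounds
give a vector $c$ with $c_j=\norm{c}_\infty=1$ and $\norm{Wc}_\infty\le\tau$.
Lemma~\ref{lem:low}, applied to $c/\norm{c}_2$, shows that $j\ge m$. If
$i\in I$, there is likewise a vector $y$ with $y_i=\norm{y}_\infty=1$ and
$\norm{W^Ty}_\infty\le\tau$. Suppose that $i=i_l$ is early, and let $c$ be the
coefficient vector of $\ell_{l,m}$. Then
\[
y^TWc=nG+1+\sum_{i'\text{ late}}y_{i'}\,\ell_{l,m}(x_{i'})\ge1,
\]
whereas $\abs{y^TWc}\le\tau\norm{c}_1\le u^{1-o(1)}$. This proves the claim.

Since $\norm{W_0^{-1}}_2\norm{E'}_2\le1/2$, the three bounds survive, up to
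polynomial factors, the addition of $E'$ and the diagonal scalings. With
$B_0=B_{I^cJ^c}$ and $M=B_{IJ}-B_{IJ^c}B_0^{-1}B_{I^cJ}$, we thus always have
\begin{align}
\norm{B_0^{-1}}_2\lesssim1/u,\qquad
\norm{B_0^{-1}B_{I^cJ}}_2+\norm{B_{IJ^c}B_0^{-1}}_2\lesssim1,\qquad
\norm{M}_2\lesssim u.\label{for:blocks}
\end{align}
If $d=0$, we are done. Otherwise, fix the $\xi_i$ with $i\notin I$ and the
$\eta_j$ with $j\notin J$. Then $B_0$ is fixed, and $M_{ij}$ is a function of
$(\xi_i,\eta_j)$. For a unit vector $v\in\R^J$, we have
$(Mv)_i=(B\tilde v)_i$, where $\tilde v_J=v$ and
$\tilde v_{J^c}=-B_0^{-1}B_{I^cJ}v$. The vector $\tilde v$ does not depend on
$\xi_i$ for $i\in I$, and
$1\le\norm{\tilde v_{\rm late}}_2\le\norm{\tilde v}_2\lesssim1$. So whenever
$\eta$ has the property in Lemma~\ref{lem:ball}, it is good in the sense of
Lemma~\ref{lem:rm}, with $\nu=u/t$. The same holds for $\xi$.

We apply Lemma~\ref{lem:rm} with $\rho\lesssim1$ and average over the fixed
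variables. Except with probability $3p+2/t$, we obtain
$\norm{M^{-1}}_2\lesssim1/u$. The block inversion formula and
\eqref{for:blocks} complete the proof.
\end{proof}

\subsection{The accuracy of the computed expansion}

We can now prove our main result. What remains is to check that neither the
rest of the elimination nor the triangular solves can undo the regularization.
By \eqref{for:range},
\begin{align}
m^2/(4N)\ge\tfrac15\log^3t,\label{for:super}
\end{align}
so the bound required of $\hat L^{-1}$ below exceeds every power of $N$.

\begin{theorem}\label{thm:main}
For every $\gamma>0$, there are constants $C$ and $t_0$ with the following
property. Let $t\ge t_0$ and $t/2\le N\le t^2/\log^7t$. Run the algorithm of
Section~\ref{sec:alg}, starting from points in $[-1,1]$ with $x_0^*=1$ and
Lebesgue constant at most $N^\gamma$. There is an event of probability at least
$1-Ct^{-1/2}\log^2t$, which does not depend on $F$, on which the following
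holds. If either
\begin{enumerate}
\item[(i)] rule (C) is used, or
\item[(ii)] rule (P) is used and
$\norm{\hat L^{-1}}_\infty\le\exp(m^2/(4N))$,
\end{enumerate}
then $\hat U$ is invertible, $\norm{(\hat L\hat U)^{-1}}_2\le N^C/u$, and, for
every bounded $F:[-1,1]\to\R$,
\begin{align}
\norm{F-\hat P_N}_{\li}+u\norm{\hat a}_2\le N^C\,\Opt(F).\label{for:main}
\end{align}
\end{theorem}
\begin{proof}
We work on the event given by Lemma~\ref{lem:gen} and Theorem~\ref{thm:B}, and
we suppress permutations. Since $(\hat S^{(m)})^{-1}$ is a block of $B^{-1}$,
\begin{align}
\norm{(\hat S^{(m)})^{-1}}_2\lesssim1/u.\label{for:Sinv}
\end{align}
Let $\mu_k=\max_{i,j}\abs{\hat S^{(k)}_{ij}}$ and $\mu=\max_{k\ge m}\mu_k$. By
Lemma~\ref{lem:first}, $\mu_m\lesssim e^{-m^2/(2N)}$. We first show that
$\mu\le\eps$.

In case (ii), for $k\ge m$, the matrix $\hat S^{(k)}$ is obtained by
multiplying the trailing columns of $\hat S^{(m)}+E''$ on the left by
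$(-Y\ \ I)$. Here $E''$ has entries $O(nu\mu)$. The matrix $Y$ is a block of
$\hat L$ times the inverse of a diagonal block of $\hat L$, so
$\norm{Y}_\infty\le n\norm{\hat L^{-1}}_\infty$. Hence
$\mu\lesssim e^{m^2/(4N)}(\mu_m+u\mu)$. As $m^2/N=o(t)$, this gives
$\mu\lesssim e^{-m^2/(4N)}$, and $\mu\le\eps$ by \eqref{for:super}.

In case (i), we repeat Wilkinson's argument \cite{wilk} with rounding errors.
We show by induction on $l$ that $\mu_l\le g\mu_k$ for $m\le k\le l$, where
$g=\exp(C_0\log^2n)$ and $C_0$ is an absolute constant. We may assume that
$\mu_l>0$. Since $\mu_l\le3\mu_{l-1}$, the induction hypothesis bounds
$\mu_k,\dots,\mu_l$ by $3g\mu_k$. These are the magnitudes of the exact pivots
of a matrix of order $q=l-k+1$ whose entries are at most
$\mu_k+O(nug\mu_k)\le2\mu_k$. Hadamard's inequality gives
$\mu_k\cdots\mu_l\le(2\sqrt q\,\mu_k)^q$. In terms of
$\beta_q=q^{-1}\log(\mu_{l-q+1}\cdots\mu_l)$, this says that
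$\beta_q\le\log\mu_k+\log(2\sqrt q)$, or, for $q\ge2$,
\[
\beta_{q-1}-\beta_q\le\log(2\sqrt q)/(q-1).
\]
Summing, we obtain $\log\mu_l=\beta_1\le\log\mu_k+O(\log^2n)$, with an absolute
constant. This closes the induction. Thus $\mu\le g\mu_m\le\eps$ by
\eqref{for:super}.

Now let $L'$ and $U'$ be any matrices that satisfy, entrywise,
\begin{align}
\abs{L'-\hat L}\le2nu\abs{\hat L},\qquad\abs{U'-\hat U}\le2nu\abs{\hat U},
\label{for:tri}
\end{align}
and put $A'=L'U'$. The entries of both factors are $\lesssim1$, so
$\norm{A'-A}_2\lesssim u$. Since $\mu\le\eps$, the product
$S'=L'_{22}U'_{22}$ of the trailing blocks satisfies
$\norm{S'-\hat S^{(m)}}_2\lesssim\eps u$. By \eqref{for:Sinv},
$\norm{(S')^{-1}}_2\lesssim1/u$. By Lemma~\ref{lem:first},
$\norm{(L'_{11})^{-1}}_2\lesssim1$. The identity
\[
S'v_{\rm late}=\bigl(-L'_{21}(L'_{11})^{-1}\ \ I\bigr)A'v
\]
therefore gives $u\norm{v_{\rm late}}_2\lesssim\norm{A'v}_2$ for all $v$.

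Suppose that $\norm{v}_2=1$ and $\norm{A'v}_2\le u$. Then
$\norm{Av}_2\lesssim u$, and Lemma~\ref{lem:low}, applied to the normalization
of $\diag(s)v$, shows that $\norm{v_{\rm late}}_2\ge1/2$. We conclude that $A'$
is invertible and $\norm{(A')^{-1}}_2\lesssim1/u$.

The choice $L'=\hat L$, $U'=\hat U$ proves the assertions about the factors.
For every right-hand side, forward and back substitution produce the exact
solution of $L'U'\hat y=b$ for some $L',U'$ satisfying \eqref{for:tri}
\cite[Theorem 8.5]{higham}. Lemma~\ref{lem:red} now gives \eqref{for:main}.
\end{proof}

\begin{remark}
No expansion of degree $N$, however it is computed, makes the left-hand side
of \eqref{for:main} smaller than $\Opt(F)$. Horner's rule has an error
$\lesssim u\norm{\hat a}_2$ on $[-1,1]$, so the bound also covers the
floating-point evaluation of $\hat P_N$. Taking $c$ in \eqref{for:opt} to be
the coefficient vector of $P_N$ gives the inequality in \eqref{for:ss}.
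\end{remark}

\section{Applications}\label{sec:app}

In this section, $N$ satisfies \eqref{for:range}. Statements about the
computed expansion and factors refer to the event and the hypotheses of
Theorem~\ref{thm:main}.

\subsection{Is there anything to gain beyond the threshold?}

For many functions, the term $u\norm{c}_2$ stops $\Opt(F)$ from decreasing near
the threshold, as observed in \cite{ss}. For others, almost all of the
accuracy is gained after it. Let $N\ge t$, $\delta=t/N$, and
$F(x)=1/(1+\delta-x)$. Since $(1+\delta)^{-N}\le u$, the Taylor polynomial
shows that $\Opt(F)\le2u/\delta$. Hence
$\norm{F-\hat P_N}_{\li}\le u^{1-o(1)}$.

On the other hand, for $a>1$, the best approximation of degree $d$ to
$1/(a-x)$ on $[-1,1]$ has error $(a+\sqrt{a^2-1})^{-d}/(a^2-1)$
\cite{achieser}. So every polynomial of degree at most $t$, and in particular
every interpolant covered by \eqref{for:ss}, has error at least
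$\frac13\exp(-t\sqrt{2t/N})$. This is $u^{o(1)}$ when $N/t\to\infty$.

\subsection{Which rounding errors regularize?}

One might suppose that rounding the entries of $A$ is already enough. The
following theorem shows that it is not.

\begin{theorem}\label{thm:exact}
Let $x_i^*=\cos(i\pi/N)$. For every choice of the random data, the stored
matrix satisfies $\sigma_{\min}(\hat S^{(0)})\le5ne^{-N/11}$. If this matrix is
invertible, there is a function $F$ with $\Opt(F)\le1$ for which the exact
solution of $\hat S^{(0)}y=b$ satisfies
$\norm{y}_2\ge e^{N/11}/(5n^{3/2})$.
\end{theorem}
\begin{proof}
At most $2N/5+2$ of the points satisfy $\abs{x_i}>0.82$. There is therefore a
unit vector, supported on the columns $j\ge N/2$, which is annihilated by the
corresponding rows. In the other rows, the entries of these columns are at
most $5\cdot0.82^{N/2}\le5e^{-N/11}$. This proves the first claim.
Consequently, some column $i$ of the inverse has norm at least
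$e^{N/11}/(5n^{3/2})$. Choose $F$ with $\norm{F}_{\li}\le1$ which equals
$1/r_i$ at $x_i$ and vanishes at the other points.
\end{proof}

For $N\ge8t$, the exact solution of the stored system thus violates
\eqref{for:main} by an exponentially large factor. Theorem~\ref{thm:main}
depends on the errors committed by the solver itself.

\subsection{The computed factors as a preconditioner}

For $N\ge t$, the coefficient vector of the $N$th Chebyshev polynomial shows
that $\sigma_{\min}(A)\lesssim u$. Since $\Delta=\hat L\hat U-A$ has norm
$\lesssim u$, the condition number of $\hat L\hat U$ is within a polynomial
factor of $1/u$ in both directions, however large $\kappa(A)$ is. Moreover,
$(\hat L\hat U)^{-1}A=I-(\hat L\hat U)^{-1}\Delta$ has norm $\lesssim1$, and
its inverse is $I+A^{-1}\Delta$. Therefore,
\[
\kappa\bigl((\hat L\hat U)^{-1}A\bigr)\lesssim u\,\kappa(A).
\]
For these matrices, this proves one step of the reduction in condition number
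that underlies Rump's method for inverting extremely ill-conditioned matrices
\cite{rump}.

\section{Discussion}\label{sec:dis}

The use of ill-conditioned bases has so far been justified in two main ways.
One can keep the condition number below $1/u$, as in \cite{ss}, or one can
regularize explicitly, as in \cite{frame,mhz}. Herremans and Huybrechs
\cite{hh} show that benchmarks of the form \eqref{for:opt} describe
approximation in finite precision quite generally, and the regularizing
effects of practical solvers are discussed in \cite{arnoldi}. In this paper,
we have shown that, in the setting of Theorem~\ref{thm:main}, Gaussian
elimination reaches this benchmark by itself.

It is well understood that independent noise lifts small singular values
\cite{sst}. The closest result on rounding that we know is due to Dexter,
Boutsikas, Ma, Ipsen, and Drineas \cite{dexter}. It concerns one stochastic
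rounding of each entry of a tall matrix, so the errors are independent by
construction. Probabilistic rounding error analysis \cite{hm} postulates
statistical properties of the errors and uses them to bound the backward error
from above. Here the matrix is square, the rounding is deterministic, and the
errors are made by the solver. We are not aware of an earlier proof that such
errors regularize a linear system.

Several of the individual tools are classical. The estimate in Step 2 of
Lemma~\ref{lem:entry} is Vinogradov's bound for bilinear sums, used as in the
extraction of random bits from two weak sources \cite{cg}. The passage from
moments to small-ball probabilities in Lemma~\ref{lem:ball} is in the spirit
of \cite{dgjsv}. The new observation is that row and column scalings supply
two such sources to every update of the elimination, and that the resulting
limited independence suffices for invertibility.

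Our result has four main limitations.
\begin{itemize}
\item It is asymptotic. We have not estimated $C$ or $t_0$, and the range
\eqref{for:range} is empty at standard precisions.
\item It treats the interval, randomized data, and the textbook order of
operations with fused updates. It does not cover a prescribed unscaled matrix
or a blocked implementation.
\item For partial pivoting throughout, we have not proved that the bound on
$\hat L^{-1}$ is typical, although it can be checked after the factorization.
\item The degree must be smaller than $t^2$ by a power of $\log t$. At least of
order $\sqrt N$ steps are needed to make the Schur complement small, and our
argument requires the multipliers to remain accurate during these steps.
\end{itemize}
We do not know whether \eqref{for:intro} continues to hold for degrees much
larger than $t^2$.

\end{document}
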